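# The list-decoding capacity of the Z-channel up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the largest asymptotic rate of list-decodable codes for the adversarial Z-channel. With list size $L-1$, a positive rate is achievable when the error fraction $\tau$ is below the Plotkin point $\tau_L$. For $L\ge3$, the known upper bound on the rate is linear in $\epsilon=\tau_L-\tau$ near this point, while the known lower bound is quadratic. We prove that for every $L\ge2$ and every $0<\tau<\tau_L$ the optimal rate lies between $c\,\epsilon^2$ and $K\epsilon^2\ln^2(e/\epsilon)$, where $c,K>0$ are absolute constants. For fixed $L$, one logarithm suffices. More generally, for constant-weight codes of any relative weight, any list size and any positive error fraction below the corresponding Plotkin point, the random coding rate $R$ is optimal up to a factor $K\ln^2(e/R)$. We also obtain a bound of linear programming type for the Z-channel, as asked for by Polyanskii and Zhang. It contains the McEliece–Rodemich–Rumsey–Welch bound when $L=2$, and it is strictly smaller than their Elias–Bassalygo bound throughout the same range. The main idea is to resample half of a list at once, using a kernel that correlates the two halves but reveals too little to reproduce any single codeword.

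## I. Introduction

The Z-channel is the basic model of asymmetric noise: a transmitted $1$ may be received as $0$, while a transmitted $0$ is never corrupted. We work in the combinatorial setting, where an adversary may zero out up to $\tau n$ ones of a length-$n$ codeword. A code is *$(L-1)$-list-decodable with radius $\tau$* if no received word can arise from $L$ distinct codewords. For a code of constant weight $wn$, this says that any $L$ distinct codewords have fewer than $(w-\tau)n$ ones in common. The problem is therefore also a basic one about set systems: how large can a family be if all its $L$-wise intersections are small?

Write $C_{L-1}(w,\tau)$ for the largest asymptotic rate of such codes, and $C_{L-1}(\tau)$ for the same quantity without a weight constraint. The zero-rate thresholds are known [1], [2], [3]. They are the *Plotkin points*
$$\tau_L(w)=w-w^L,\qquad \tau_L=\max_w\tau_L(w),$$
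and the maximum is attained at $w_{\max}=L^{-1/(L-1)}$.

Above the Plotkin point, Polyanskii and Zhang [1] determined the order of the optimal code size. Below it, they gave a random coding bound and a bound of Elias–Bassalygo type. At distance $\epsilon$ from the Plotkin point these bounds have orders $\epsilon^2$ and $\epsilon$, respectively. Their first open problem asks for a bound of linear programming type for the Z-channel.

For $L=2$, a constant-weight code for the Z-channel is an ordinary constant-weight code. The bound of McEliece, Rodemich, Rumsey and Welch (MRRW) [4] then reduces the gap to a logarithmic factor. We show that the gap is at most the square of a logarithm for all list sizes, with a constant that depends on none of $L$, $w$ and $\tau$. We do not determine the capacity exactly, and we claim no improvement on the known bounds for $L=2$.

## II. Overview of our results and techniques

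All logarithms are natural. For $L\ge2$, $0<w<1$ and $0<\tau<\tau_L(w)$, put
$$u=w^L,\qquad t=w-\tau,\qquad \epsilon_w=\tau_L(w)-\tau=t-u,\qquad V=u(1-u)^2,$$
$$\Gamma=\frac{\epsilon_w}{L}\ln\Big(1+\frac{\epsilon_w}{V}\Big).\tag{1}$$
Our main result is Theorem 9 in Sec. VII-B. It states that for all these parameters
$$\frac{\Gamma}{48}\ \le\ C_{L-1}(w,\tau)\ \le\ 600\,\Gamma\,\ln\frac et\,\ln\Big(e+\frac1\Gamma\Big).$$
Maximizing over the weight, we obtain in Theorem 10 that, with $\epsilon=\tau_L-\tau$ and an absolute constant $K$,
$$\frac{\epsilon^2}{192}\ \le\ C_{L-1}(\tau)\ \le\ K\epsilon^2\ln\frac e\epsilon\cdot\min\Big\{\ln L,\ \ln\frac e\epsilon\Big\}.$$
Thus, up to logarithmic factors, the list size affects the capacity only through the position of the Plotkin point.

The upper bounds come from sampling $L$ distinct codewords with a large expected intersection. The steps are as follows.

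1. (A resampling kernel.) The squared entries of the square root of a Gram matrix of unit vectors form a symmetric stochastic matrix. For a suitable Gram matrix, input and output are positively correlated in every nonconstant coordinate (Lemma 3). A correlation of order $b$ reveals only $O(b^2\ln(1/b))$ nats per coordinate. In the Elias–Bassalygo argument the same correlation costs order $b$.

2. (Resampling single codewords.) Combining this kernel with the Elias–Bassalygo argument gives an explicit bound (Theorem 5). It is of linear programming type in the sense that it extends the MRRW formula; its proof is spectral and uses no association scheme. It strictly improves the bound of [1] at every point of the range (Theorem 6). However, its low-rate constant grows polynomially with $L$.

3. (Resampling tuples.) To obtain uniformity in $L$, we apply the kernel to the *intersection* of $h=\lfloor L/2\rfloor$ codewords. The output is a second $h$-tuple. The difficulty is that the two tuples might be correlated merely because they share a codeword. We exclude this by a strong converse argument: a given member of the first tuple cannot be guessed, even when all the other members are disclosed. One member influences the intersection in few coordinates, so its rate need only exceed a small part of the total information revealed (Theorems 4 and 7).

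Some remaining questions are collected in Sec. VIII.

## III. Relation to prior works

The two bounds of [1] read as follows. Let $\nu_0=\mathsf{Ber}(w)^{\otimes L}$. By [1, Theorem 17],
$$C_{L-1}(w,\tau)\ \ge\ R_{\rm rc}:=\frac1{L-1}\min_\nu D(\nu\|\nu_0).\tag{2}$$
Here $\nu$ ranges over the distributions on $\{0,1\}^L$ whose marginals are all $\mathsf{Ber}(w)$ and which satisfy $\nu(1,\dots,1)\ge t$. Next, let $H$ be the binary entropy and set
$$R_{\rm EB}:=\min\big\{H(w)-\mathbf E H(P):\ \mathbf EP=w,\ \mathbf EP^L\ge t\big\},\tag{3}$$
where $P$ is a random variable in $[0,1]$. The upper bound [1, Theorem 15] is this minimum restricted to two-valued $P$, so it is at least $R_{\rm EB}$. Taylor's formula gives $H(w)-\mathbf EH(P)\ge2\operatorname{Var}P$ and $\mathbf EP^L-u\le\binom L2\operatorname{Var}P$. Hence $R_{\rm EB}\ge4\epsilon_w/(L(L-1))$, and no bound of this form can be quadratic in $\epsilon_w$.

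Our arguments are related to earlier ones in the following ways.

1. For symmetric errors, Blinovsky's list-decoding bound [5] was improved using linear programming by Ashikhmin, Barg and Litsyn [6] and by Polyanskiy [7]. The idea of forming a list from one codeword and several of its close neighbours is taken from that line of work.

2. Our kernel is the square-root, or "pretty good", measurement of a pure-state channel. Its use for bounding the rate of codes follows the channel criterion of Alrabiah and Guruswami [8], whose constant-composition form is given in [9]. Theorem 5 combines this criterion with the idea in item 1. The new step is the resampling of tuples in Theorem 4.

3. Applying a coding bound to products of several rows is familiar from lower bounds for almost $k$-wise independence; see, e.g., [10]. There all correlations of order at most $k$ are bounded in absolute value, so overlapping products cause no difficulty. Here only a one-sided bound on intersections of $L$ distinct words is available.

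4. Lemma 2 is a standard conditioning argument, going back to the wringing technique [11]. The second step in the proof of Theorem 4 follows the typical-subspace proof of the strong converse [12]. We include both proofs.

## IV. Preliminaries

The rate of $\mathcal C\subseteq\{0,1\}^n$ is $R(\mathcal C)=\frac1n\ln|\mathcal C|$. We write $\operatorname{avg}_i$ for the average over $i\in[n]$. The *column densities* of $\mathcal C$ are $w_i=\Pr\{X_i=1\}$, where $X$ is uniform on $\mathcal C$. Asymptotic notation refers to a sequence of lengths $n\to\infty$, with all other parameters fixed.

Formally, $C_{L-1}(w,\tau)$ is the supremum of the limiting rates of sequences of constant-weight codes that have relative weight tending to $w$ and are $(L-1)$-list-decodable with radius $\tau$. In such a sequence,
$$\text{any $L$ distinct codewords have at most $(t+o(1))n$ common ones.}\tag{4}$$
Passing to the largest constant-weight subcode shows that $C_{L-1}(\tau)=\sup_wC_{L-1}(w,\tau)$.

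Fix $b\in[0,1]$, and let $\psi_0,\psi_1\in\mathbb R^2$ be unit vectors with inner product $\gamma=\sqrt{1-b^2}$. For $x\in[0,1]$, the matrix
$$\rho(x)=(1-x)\psi_0\psi_0^{\top}+x\,\psi_1\psi_1^{\top}$$
has trace $1$ and determinant $b^2x(1-x)$. Let $\lambda_b(x)\le\frac12$ be its smaller eigenvalue, and put $\chi_b(x)=H(\lambda_b(x))$. For $a\in[0,1]$ and $s=\sqrt{a(1-a)}$, define
$$Q_b(a)=\frac{(a+bs)^2}{1+2bs}=a-\frac{(1-b^2)s^2}{1+2bs}.$$
Finally, for positive integers $h,m$ with $(m+1)h\le L$, let
$$F_{h,m,b}(x)=x^{L-2mh}\,Q_b(x^h)^m,\qquad F_{h,m,b}(0)=0.$$

**Lemma 1.** *The following hold.*

*(a) $a^2+bs^3+\frac12b^2s^2\le Q_b(a)\le a$.*

*(b) $F_{h,m,b}$ is continuous and convex on $[0,1]$.*

*(c) $\chi_b$ is continuous and concave, and $\lambda_b(x)\le2b^2x(1-x)$.*

*Proof.* We have $Q_b(a)-a^2=s^2(2bs+b^2)/(1+2bs)$ and $1+2bs\le2$. This gives (a).

The derivative of $v\mapsto v/(1+2b\sqrt v)$ is $(1+b\sqrt v)/(1+2b\sqrt v)^2$, which is positive and nonincreasing. As $a(1-a)$ is concave, $Q_b$ is convex. The function $y^m/a^{m-1}$ is jointly convex and nondecreasing in $y\ge0$. Hence $g(a)=Q_b(a)^m/a^{m-1}$ is convex. Since $0\le g(a)\le a$, it extends continuously by $g(0)=0$ and is nondecreasing. Thus $F_{h,m,b}(x)=x^{L-(m+1)h}g(x^h)$ is a product of nonnegative, nondecreasing, convex functions. This proves (b).

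The function $\chi_b(x)$ is the von Neumann entropy of $\rho(x)$, so it is concave. The last inequality follows from $\lambda_b(1-\lambda_b)=b^2x(1-x)$ and $1-\lambda_b\ge\frac12$. ∎

We also use the following theorem of Wigner and Yanase [13], a special case of Lieb's concavity theorem [14]. *For a fixed real symmetric matrix $D$, the map $G\mapsto\operatorname{tr}(G^{1/2}DG^{1/2}D)$ is concave on positive semidefinite matrices.*

## V. A spectral inequality for $L$-wise intersections

### A. Regular subcodes

Let $X$ be uniform on a code. Let $d_{ij}$ be the total variation distance between the law of $(X_i,X_j)$ and the product of its marginals. Call a sequence of codes *regular* if $\operatorname{avg}_{i,j}d_{ij}\to0$.

**Lemma 2.** *Every sequence of nonempty codes $\mathcal C_n$ has a regular sequence of subcodes of size $|\mathcal C_n|e^{-o(n)}$. Moreover, let $X^1,\dots,X^k$ be independent uniform codewords from a regular sequence, with $k$ fixed. If the functions $f_i:\{0,1\}^k\to\mathbb R$ are uniformly bounded, then the variance of $\operatorname{avg}_if_i(X_i^1,\dots,X_i^k)$ tends to zero.*

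*Proof.* Let $N=\lceil\sqrt n\rceil$, and choose $i_1,\dots,i_N,j\in[n]$ independently and uniformly. By the chain rule,
$$\sum_{l=1}^N\mathbf E\,I(X_{i_l};X_j\mid X_{i_1},\dots,X_{i_{l-1}})\le\ln2.$$
So some set $T$ with $|T|<N$ satisfies $\operatorname{avg}_{i,j}I(X_i;X_j\mid X_T)\le1/N$.

With probability at least $1/2$, the value of $X_T$ is such that the corresponding conditional average is at most $2/N$. One of these values has probability at least $2^{-N}$. By the inequalities of Pinsker and Jensen, the subcode with that value satisfies $\operatorname{avg}_{i,j}d_{ij}\le N^{-1/2}$.

For the second claim, the joint law of the $i$th and $j$th columns of $(X^1,\dots,X^k)$ is within $kd_{ij}$ of the product of their laws. Hence $\operatorname{Cov}(f_i,f_j)=O(d_{ij})$. ∎

### B. The resampling kernel

Let $\Omega$ be a finite set and let $z:\Omega\to\{0,1\}^n$ be any map. Put
$$\boldsymbol v_\omega=\psi_{z_1(\omega)}\otimes\cdots\otimes\psi_{z_n(\omega)}.$$
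Let $G$ be the Gram matrix of these unit vectors, and define
$$W(\omega,\omega')=\big((G^{1/2})_{\omega\omega'}\big)^2.$$

**Lemma 3.** *The matrix $W$ is symmetric and stochastic, and it has the following properties.*

*(a) There are vectors $\boldsymbol e_{\omega}$ with $\sum_\omega\boldsymbol e_\omega\boldsymbol e_\omega^\top\preceq I$ and $W(\omega,\omega')=\langle\boldsymbol e_{\omega'},\boldsymbol v_\omega\rangle^2$.*

*(b) Let $\omega$ be uniform and $\omega'\sim W(\omega,\cdot)$. For every $i$, with $a=\Pr\{z_i(\omega)=1\}$,*
$$\Pr\{z_i(\omega)=z_i(\omega')=1\}\ge Q_b(a).$$

*Proof.* Symmetry is clear, and the row sums of $W$ are $G_{\omega\omega}=1$.

Let $\Phi$ be the matrix with columns $\boldsymbol v_\omega$, and let $\Phi=UG^{1/2}$ be its polar decomposition. Then $U^\top\Phi=G^{1/2}$ and $UU^\top\preceq I$. The columns of $U$ therefore satisfy (a).

Part (b) is trivial if $a\in\{0,1\}$, so assume otherwise. With $D=\operatorname{diag}(z_i(\omega))$, the probability in question is
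$$|\Omega|^{-1}\operatorname{tr}(G^{1/2}DG^{1/2}D).$$
Let $G_i$ be the Gram matrix of the vectors $\psi_{z_i(\omega)}$. Take independent random signs $\sigma_j$ of mean $\gamma$, and let $\Delta$ be the diagonal matrix with entries $\prod_{j\ne i}\sigma_j^{z_j(\omega)}$. Then $G=\mathbf E[\Delta G_i\Delta]$.

Each $\Delta$ is orthogonal and commutes with $D$. By the Wigner–Yanase theorem, the probability is thus at least
$$|\Omega|^{-1}\operatorname{tr}(G_i^{1/2}DG_i^{1/2}D).$$
The matrix $G_i/|\Omega|$ is supported on the span of the normalized indicators of $\{z_i=0\}$ and $\{z_i=1\}$. In this basis it equals
$$M=\begin{pmatrix}1-a&\gamma s\\ \gamma s&a\end{pmatrix},\qquad\text{and}\qquad M^{1/2}=\frac{M+bsI}{\sqrt{1+2bs}}.$$
The lower bound is the square of the bottom right entry of $M^{1/2}$, which is $Q_b(a)$. ∎

### C. Resampling tuples of codewords

The next statement is the source of all our new upper bounds. We form a list from one $h$-tuple, $m$ resampled copies of it, and enough independent codewords to reach size $L$. The hypothesis involves only the information revealed about one member of a tuple when the other members are known.

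**Theorem 4.** *Let $\mathcal C_n$ be a regular sequence of codes that satisfies (4) and has $R(\mathcal C_n)\to R$. Let $h,m\ge1$ satisfy $(m+1)h\le L$, and let $b\in[0,1]$. If*
$$\limsup_{n\to\infty}\ \operatorname{avg}_i\,w_i^{\,L-mh-1}\chi_b(w_i)<R,\tag{5}$$
*then*
$$\limsup_{n\to\infty}\ \operatorname{avg}_i F_{h,m,b}(w_i)\le t.$$

*Proof.* Write $\mathcal C=\mathcal C_n$ and $r=L-(m+1)h$. First draw $r$ independent uniform codewords, called the *extra* words. Let $A_0$ be their common support, with $A_0=[n]$ if $r=0$.

Take $\Omega=\mathcal C^h$. Put $z_i(\omega)=1$ if $i\in A_0$ and all $h$ words of $\omega$ have a one at position $i$, and put $z_i(\omega)=0$ otherwise. Let $W$ be the resulting kernel. Draw $\omega^0$ uniformly, and then draw $\omega^1,\dots,\omega^m$ independently from $W(\omega^0,\cdot)$. Together with the extra words, this gives $L$ codewords.

**Step 1: the expected intersection.** Condition on the extra words and let $i\in A_0$. Then $z_i(\omega^0)$ has mean $a=w_i^h$. Put $\kappa(\omega^0)=\Pr\{z_i(\omega^1)=1\mid\omega^0\}$. If $a>0$, Jensen's inequality and Lemma 3(b) give
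$$\mathbf E\big[z_i(\omega^0)\kappa(\omega^0)^m\big]\ge a\,\big(Q_b(a)/a\big)^m.$$
Also $\Pr\{i\in A_0\}=w_i^r$. Hence the expected number of ones common to all $L$ words is at least $\sum_iF_{h,m,b}(w_i)$. By (4), it remains to show that these words are distinct with probability $1-o(1)$.

**Step 2: no member of a tuple can be guessed.** Given the extra words, let $\omega$ be uniform and $\omega'\sim W(\omega,\cdot)$. Let $X$ be the member of $\omega$ in a fixed position. Let $Y$ be any codeword generated from $\omega'$, the extra words and independent randomness. We claim that $\Pr\{Y=X\}\to0$.

Let $S$ consist of the extra words and the other $h-1$ members of $\omega$. These are $L-mh-1$ independent uniform codewords, and they are independent of $X$. Let $A$ be their common support. The $i$th tensor factor of $\boldsymbol v_\omega$ is $\psi_{X_i}$ for $i\in A$, and it is $\psi_0$ for $i\notin A$.

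Choose an orthonormal basis $f_{i,0},f_{i,1}$ of $\mathbb R^2$ and a number $\lambda_i$ for each $i$, as follows.

- For $i\in A$, put $\lambda_i=\lambda_b(w_i)$. Take an eigenbasis of $\rho(w_i)$ in which $f_{i,1}$ has eigenvalue $\lambda_i$.
- For $i\notin A$, put $\lambda_i=0$ and $f_{i,0}=\psi_0$.

Let $\boldsymb{f}_J=\bigotimes_if_{i,J_i}$ for $J\in\{0,1\}^n$. Given $(S,X)$, sample $J$ with probability $\langle\boldsymbol f_J,\boldsymbol v_\omega\rangle^2$. Its coordinates are independent given $(S,X)$, and $\Pr\{J_i=1\mid S\}=\lambda_i$.

By (5), we can fix $\eta>0$ such that the average in (5) is eventually at most $R-4\eta$. Fix $\theta\in(0,\frac12)$ with $H(\theta)\le\eta$. Let $\pi_i=\mathsf{Ber}(\max\{\lambda_i,\theta\})$, and put $\ell(J)=-\operatorname{avg}_i\ln\pi_i(J_i)$. Then
$$\mathbf E\,\ell(J)\le\operatorname{avg}_i\Pr\{i\in A\}\,\chi_b(w_i)+H(\theta)\le R-3\eta,$$
because $\Pr\{i\in A\}=w_i^{L-mh-1}$.

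Given $(S,X)$, the variable $\ell(J)$ is an average of independent bounded terms. Its conditional mean is an average of bounded functions of the columns of $(S,X)$. By Lemma 2, $\operatorname{Var}\ell(J)\to0$. Therefore
$$\delta:=\Pr\{\ell(J)>R-2\eta\}\to0.$$

Let $\Pi_S$ be the orthogonal projection onto the span of those $\boldsymbol f_J$ with $\ell(J)\le R-2\eta$. Each such $J$ has $\prod_i\pi_i(J_i)\ge e^{-n(R-2\eta)}$. Consequently
$$\operatorname{tr}\Pi_S\le e^{n(R-2\eta)},\qquad \mathbf E\|(I-\Pi_S)\boldsymbol v_\omega\|^2=\delta.$$

For $x\in\mathcal C$, put $E_x=\sum_{\omega'}\Pr\{Y=x\mid\omega',\text{extra words}\}\,\boldsymbol e_{\omega'}\boldsymbol e_{\omega'}^\top$. These matrices are positive semidefinite and are determined by the extra words. By Lemma 3(a), $\sum_xE_x\preceq I$. Since $X$ is uniform given $S$,
$$\begin{aligned}
\Pr\{Y=X\}=\mathbf E\,\|E_X^{1/2}\boldsymbol v_\omega\|^2
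&\le2\,\mathbf E\,\|E_X^{1/2}\Pi_S\boldsymbol v_\omega\|^2+2\delta\\
&\le\frac2{|\mathcal C|}\,\mathbf E\sum_{x}\operatorname{tr}(\Pi_SE_x\Pi_S)+2\delta\\
&\le\frac{2e^{n(R-2\eta)}}{|\mathcal C|}+2\delta\ \to\ 0.
\end{aligned}$$

**Step 3: distinctness.** Since $W$ is symmetric and stochastic, each $\omega^j$ is uniform given the extra words. Also $R>0$ by (5). So the extra words and the members of any one tuple are distinct with probability $1-o(1)$.

Step 2 excludes a coincidence between a member of $\omega^0$ and a member of $\omega^j$. Now let $j,k\ge1$ be different. By symmetry of $W$, we can generate $\omega^j$ first, then $\omega^0\sim W(\omega^j,\cdot)$, and then $\omega^k$ from $\omega^0$. So Step 2 also excludes a coincidence between $\omega^j$ and $\omega^k$. A union bound over the pairs of positions completes the proof. ∎

## VI. Upper bounds on $(L-1)$-list-decoding capacity

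Throughout this section, $L\ge2$, $0<w<1$ and $0<\tau<\tau_L(w)$. In particular, $u<t<w$.

### A. A bound of linear programming type

We first take $h=1$. As in the Elias–Bassalygo argument, part of the rate is spent on biasing the columns. The rest is spent on resampling.

**Theorem 5.** *Let $P$ be a finitely supported random variable in $[0,1]$ with mean $w$, and let $b\in[0,1]$. If*
$$\mathbf E\Big[P\,\big(Q_b(P)/P\big)^{L-1}\Big]>w-\tau,$$
*where the integrand is $0$ at $P=0$, then*
$$C_{L-1}(w,\tau)\le H(w)-\mathbf EH(P)+\mathbf E\chi_b(P).$$

*Proof.* Let $P$ take the value $p_j$ with probability $v_j>0$, and put $I_P=H(w)-\mathbf EH(P)$. Suppose that an admissible sequence of codes has limiting rate greater than $I_P+\mathbf E\chi_b(P)$.

Partition $[n]$ at random into classes of sizes $(v_j+o(1))n$. Prescribe partial weights $(p_jv_j+o(1))n$ on the classes, with sum equal to the weight of the code. By Stirling's formula, a given codeword has these partial weights with probability $e^{-nI_P+o(n)}$. Choose a partition for which at least this fraction of the codewords do, and keep only those codewords.

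Now apply Lemma 2 and pass to a subsequence. We obtain a regular sequence of limiting rate $R>\mathbf E\chi_b(P)$, in which the average of $w_i$ over the $j$th class tends to $p_j$. By Lemma 1 and Jensen's inequality within each class,
$$\operatorname{avg}_i\chi_b(w_i)\le\mathbf E\chi_b(P)+o(1),\qquad \operatorname{avg}_iF_{1,L-1,b}(w_i)\ge\mathbf EF_{1,L-1,b}(P)-o(1).$$
By hypothesis, $\mathbf EF_{1,L-1,b}(P)>t$. This contradicts Theorem 4 with $h=1$ and $m=L-1$. ∎

**Remark 1.** The choice $b=0$ gives the Elias–Bassalygo bound. For $L=2$ and $P\equiv w$, the theorem gives $C_1(w,\tau)\le H(\lambda)$ for $0\le\lambda\le\min\{w,1-w\}$, whenever
$$\tau>\frac{w(1-w)-\lambda(1-\lambda)}{1+2\sqrt{\lambda(1-\lambda)}}.$$
This is the MRRW bound for constant-weight codes of relative distance $2\tau$.

**Theorem 6.** *For all $L\ge2$, $0<w<1$ and $0<\tau<\tau_L(w)$, Theorem 5 gives a bound strictly smaller than $R_{\rm EB}$. In particular, $C_{L-1}(w,\tau)<R_{\rm EB}$.*

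*Proof.* By compactness and Carathéodory's theorem, (3) has a finitely supported minimizer $P$. It is not constant, since $u<t$. Hence $R_{\rm EB}>0$.

Let $P_\eta$ equal $w$ with probability $\eta$, and have the law of $P$ otherwise. Then
$$H(w)-\mathbf EH(P_\eta)=(1-\eta)R_{\rm EB},\qquad \mathbf EP_\eta^L\ge\mathbf EP^L-\eta.$$
If $P$ were supported on $\{0,1\}$, then $\mathbf EP^L=w>t$. For small $\eta$, the variable $P_\eta$ would then be feasible and better than $P$. It follows that
$$\kappa:=\tfrac12\,\mathbf E\big[P^{L-2}(P(1-P))^{3/2}\big]>0.$$

Lemma 1(a) gives
$$F_{1,L-1,b}(x)\ge x^{L-2}Q_b(x)\ge x^L+b\,x^{L-2}(x(1-x))^{3/2}.$$
For small $\eta$ and $b=2\eta/\kappa$, we obtain $\mathbf EF_{1,L-1,b}(P_\eta)\ge t-\eta+\kappa b>t$. Theorem 5 and Lemma 1(c) now give the bound
$$(1-\eta)R_{\rm EB}+H(b^2/2)=R_{\rm EB}-\eta R_{\rm EB}+O\big(\eta^2\ln(1/\eta)\big).$$
This is less than $R_{\rm EB}$ when $\eta$ is small. ∎

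### B. A bound from tuples

With $P\equiv w=w_{\max}$ and $\epsilon_w\to0$, Theorem 5 gives $H(\lambda)$ with
$$\lambda\sim\frac{\epsilon_w^2L^2}{4(L-1)^2(1-w_{\max})^2}.$$
The coefficient of $\epsilon_w^2$ has order $L^2/\ln^2L$. The next bound avoids this polynomial loss. Write $\tilde H(x)=H(\min\{x,\frac12\})$.

**Theorem 7.** *Let $1\le h\le L/2$ and $b\in[0,1]$. If $w^{L-2h}Q_b(w^h)>t$, then*
$$C_{L-1}(w,\tau)\le\tilde H\big(2b^2(1-w)\,t^{1-h/L}\big).$$

*Proof.* Consider an admissible sequence of codes with limiting rate $R>0$. By Lemma 2 we may assume that it is regular. Theorem 4 with $b=0$ gives $\operatorname{avg}_iw_i^L\le t+o(1)$.

Put $k=L-h$. The numbers $w_i^k$ and $1-w_i$ are oppositely ordered. Chebyshev's sum inequality and the power mean inequality therefore give
$$\operatorname{avg}_iw_i^k(1-w_i)\le(\operatorname{avg}_iw_i^k)\big(\operatorname{avg}_i(1-w_i)\big)\le t^{k/L}(1-w)+o(1).$$
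Since $H$ is concave with $H(0)=0$, Lemma 1(c) yields
$$\operatorname{avg}_iw_i^{k-1}\chi_b(w_i)\le H\big(\operatorname{avg}_iw_i^{k-1}\lambda_b(w_i)\big)\le\tilde H\big(2b^2(1-w)t^{k/L}\big)+o(1).$$
On the other hand, $\operatorname{avg}_iF_{h,1,b}(w_i)\ge F_{h,1,b}(w)-o(1)$ by convexity, and $F_{h,1,b}(w)>t$. So hypothesis (5) must fail for $m=1$, which proves the claim. ∎

## VII. List-decoding capacity up to logarithmic factors

We keep the notation (1) and set $q=1-u$, so that $V=uq^2$ and $0<\epsilon_w<q$. Let
$$\phi(x)=x\ln(e+1/x).$$
This function is increasing. It satisfies $\phi(Ax)\le A\phi(x)$ for $A\ge1$, and $\tilde H(x)\le2\phi(x)$. We will also use
$$\ln(1/x)\le\frac{1-x}{x}\quad\text{and hence}\quad\ln(1/x)\le(1-x)\ln(e/x),\qquad 0<x\le1.\tag{6}$$

### A. Lower bound for constant-weight codes

We estimate the random coding bound (2) with a test function. When $u$ is close to $1$, the test function has to exploit the constraint on the marginals.

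**Lemma 8.** *For all $L\ge2$, $0<w<1$ and $0<\tau<\tau_L(w)$, we have $R_{\rm rc}\ge\Gamma/48$.*

*Proof.* Let $\nu$ be feasible in (2), let $\mathbf E_0$ denote expectation under $\nu_0$, and put $g(x)=e^x-1-x$. We will find a function $f$ and a number $0<B\le24V$ such that, for $y=\ln(1+\epsilon_w/B)$,
$$\mathbf E_\nu f\ge\mathbf E_0f+\epsilon_w,\qquad \mathbf E_0\,g(yf)\le B\,g(y).\tag{7}$$

Given (7), we have $\ln\mathbf E_0e^{yf}\le y\mathbf E_0f+Bg(y)$. The variational formula for divergence then gives
$$\begin{aligned}
D(\nu\|\nu_0)\ge y\epsilon_w-Bg(y)&=(B+\epsilon_w)\ln\Big(1+\frac{\epsilon_w}B\Big)-\epsilon_w\\
&\ge\frac{\epsilon_w}2\ln\Big(1+\frac{\epsilon_w}B\Big)\ge\frac{\epsilon_w}{48}\ln\Big(1+\frac{\epsilon_w}V\Big).
\end{aligned}$$
The second line uses $\ln(1+x)\ge2x/(2+x)$ and the concavity of the logarithm. Dividing by $L-1$ proves the lemma.

Let $N$ be the number of zeros in a word of length $L$.

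If $u\le\frac12$, then (7) holds with $f=\mathbb 1\{N=0\}$ and $B=u\le4V$.

If $u>\frac12$, take $f=N-1+\mathbb 1\{N=0\}$ and $B=12q^2\le24V$. The first part of (7) holds because $\nu$ and $\nu_0$ have the same marginals.

For the second part, put $\mu=L(1-w)$. Then $\mu\le\ln(1/u)\le\min\{\ln2,2q\}$, and so $\mu e^y\le\ln2+\frac16<1$. We have $\nu_0(N=j)\le\mu^j/j!$. Comparing second derivatives on $[0,y]$ shows that $g(ky)\le k^2e^{(k-1)y}g(y)$ for $k\ge1$. Hence
$$\mathbf E_0\,g(yf)\le\mu^2g(y)\sum_{j\ge2}\frac{(j-1)^2}{j!}(\mu e^y)^{j-2}\le e\mu^2g(y)\le Bg(y).\qquad∎$$

### B. Upper bound for constant-weight codes

Near the Plotkin point we use Theorem 7 with the longest possible tuples. Away from it, a counting bound is enough.

**Theorem 9.** *For all $L\ge2$, $0<w<1$ and $0<\tau<\tau_L(w)$,*
$$\frac\Gamma{48}\le R_{\rm rc}\le C_{L-1}(w,\tau)\le600\,\Gamma\,\ln\frac et\,\ln\Big(e+\frac1\Gamma\Big).$$
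*Consequently, $C_{L-1}(w,\tau)\le KR_{\rm rc}\ln^2(e/R_{\rm rc})$ for an absolute constant $K$.*

*Proof.* The lower bounds are Lemma 8 and (2). Write $C=C_{L-1}(w,\tau)$ and $\Lambda=\ln(1+\epsilon_w/V)$.

**Near the Plotkin point: $\epsilon_w\le uq/7$.** Let $h=\lfloor L/2\rfloor\ge L/3$ and $a=w^h=u^{h/L}$. By concavity, $1-a\ge q/3$. Choose
$$\xi=\min\Big\{\frac{28\,\epsilon_w^2}{uq^3},\ \frac{7\epsilon_w}q\Big\},\qquad b^2=\frac{\xi}{w^{L-h}}.$$
Since $\xi\le u\le w^{L-h}$, we have $b\le1$. By Lemma 1(a),
$$w^{L-2h}Q_b(a)-u\ \ge\ \sqrt{\xi u(1-a)^3}+\frac{\xi(1-a)}2\ \ge\ \sqrt{\frac{\xi uq^3}{27}}+\frac{\xi q}6\ >\ \epsilon_w.$$
So Theorem 7 applies and gives
$$C\le\tilde H\big(2\xi(1-w)(t/u)^{1-h/L}\big).$$

We estimate the factors in the argument. First, $t/u\le8/7$. Second, by (6),
$$1-w\le\frac1L\ln\frac1u\le\frac qL\ln\frac eu\le\frac{8q}{7L}\ln\frac et.$$
Third, $\xi q\le28\,\epsilon_w\min\{\epsilon_w/V,1\}\le28\,\epsilon_w\Lambda/\ln2$.

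The argument of $\tilde H$ is therefore at most $106\,\Gamma\ln(e/t)$. Hence $C\le212\ln(e/t)\,\phi(\Gamma)$.

**Away from the Plotkin point: $\epsilon_w>uq/7$.** By (4), for a suitable $t'=t+o(1)$, each set of $t'n$ positions lies in the supports of at most $L-1$ codewords. Double counting gives
$$C\le H(t)-wH(t/w)=\int_0^t\ln\frac{1-x}{w-x}\,dx.\tag{8}$$

If $t\le w/2$, the integrand is at most $\ln\frac{2-w}w\le2\ln\frac1w$. So $C\le2t\ln(1/w)$.

If $t>w/2$, then $\min\{w,1-w\}\le2w(1-w)\le4t\ln(1/w)$. So $C\le H(w)\le8\phi(t\ln(1/w))$.

In both cases,
$$C\le8\,\phi\Big(\frac tL\ln\frac1u\Big).\tag{9}$$

Now split $t\ln(1/u)=t\ln(t/u)+t\ln(1/t)$. For the first term,
$$t\ln(t/u)=(u+\epsilon_w)\ln(1+\epsilon_w/u)\le\epsilon_w+\epsilon_w\Lambda.$$
For the second term, (6) gives
$$t\ln(1/t)\le t(1-t)\ln\frac et\le(u+\epsilon_w)\,q\ln\frac et\le8\epsilon_w\ln\frac et.$$
Moreover, $\Lambda\ge\ln(8/7)>1/8$. Thus $t\ln(1/u)\le73\,\epsilon_w\Lambda\ln(e/t)$, and (9) yields $C\le584\ln(e/t)\,\phi(\Gamma)$. This completes the proof of the displayed bounds.

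For the last assertion, note that (8) holds for all parameters. Hence $R_{\rm rc}\le H(t)\le2\sqrt t$, which gives $\ln(e/t)\le3\ln(e/R_{\rm rc})$. Also
$$\phi(\Gamma)\le48\,\phi(R_{\rm rc})\le96\,R_{\rm rc}\ln(e/R_{\rm rc}).\qquad∎$$

### C. General codes

It remains to optimize over the weight. The best weight lies below $w_{\max}$ by an amount of order $\epsilon$, which matters when $L\epsilon$ is large.

**Theorem 10.** *There is an absolute constant $K$ such that for all $L\ge2$ and $0<\tau<\tau_L$, with $\epsilon=\tau_L-\tau$,*
$$\frac{\epsilon^2}{192}\le C_{L-1}(\tau)\le K\epsilon^2\ln\frac e\epsilon\cdot\min\Big\{\ln L,\ \ln\frac e\epsilon\Big\}.$$

*Proof.* Recall that $w_{\max}\ge\frac12$, $w_{\max}^L=w_{\max}/L$ and $\tau_L=w_{\max}(1-1/L)$. Implied constants below are absolute.

**Lower bound.** Take $w=w_{\max}-\epsilon/2$ and $x=L\epsilon/2$. Then $\epsilon_w\ge\epsilon/2$ and $V\le w^L\le e^{-x}/L$. Since $1+xe^x\ge e^x$,
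$$\Gamma\ge\frac\epsilon{2L}\ln(1+xe^x)\ge\frac{\epsilon^2}4.$$
Now apply Theorem 9.

**Upper bound.** If $\epsilon>1/8$, the bound $C_{L-1}(\tau)\le\ln2$ suffices. So assume $\epsilon\le1/8$, and hence $\tau\ge1/8$.

The capacity is zero for $w\in\{0,1\}$. It is also zero when $\tau\ge\tau_L(w)$, by monotonicity in $\tau$ and Theorem 9 with $\epsilon_w\to0$. We may therefore fix $w$ with $0<\epsilon_w\le\epsilon$.

Both $w$ and $q$ exceed $\tau$, so $w\ge1/8$ and $V\ge u/64$. It follows that
$$\Gamma\le64\,\epsilon_w\cdot\frac1L\ln\frac tu.$$
Since $\tau_L\ge\tau_L(t^{1/L})=t^{1/L}-t$,
$$\epsilon\ge t^{1/L}-w=w\big((t/u)^{1/L}-1\big)\ge\frac1{8L}\ln\frac tu.$$
Therefore $\Gamma\le512\,\epsilon\,\epsilon_w$, and Theorem 9 gives
$$C_{L-1}(w,\tau)=O\Big(\epsilon\,\epsilon_w\ln\frac e{\epsilon_w}\ln\frac et\Big).\tag{10}$$

We have $t\ge\epsilon_w$, and $x\ln^2(e/x)$ is increasing on $(0,1/e]$. So (10) is $O(\epsilon^2\ln^2(e/\epsilon))$. If $\epsilon\ge1/(10L)$, then $\ln(e/\epsilon)=O(\ln L)$ and we are done.

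Finally, suppose that $\epsilon<1/(10L)$. If $t\le e^{-3}w_{\max}^L$, then
$$\tau<w<t^{1/L}\le w_{\max}e^{-3/L}\le\frac{w_{\max}L}{L+3}.$$
This would give $\epsilon>w_{\max}\frac{2L-3}{L(L+3)}\ge\frac1{10L}$, a contradiction. Hence $t>e^{-3}/(2L)$ and $\ln(e/t)=O(\ln L)$. As $x\ln(e/x)$ is increasing on $(0,1]$, (10) is also $O(\epsilon^2\ln(e/\epsilon)\ln L)$. ∎

## VIII. Open problems

1. Can the factor $\ln(e/\epsilon)$ in Theorem 10 be removed for some fixed $L\ge3$? For $L=2$, this is the classical gap between the Gilbert–Varshamov and MRRW bounds at low rates.

2. Can the second logarithm be removed uniformly in $L$? Near the Plotkin point, we lose it by disclosing all the other members of a tuple in Step 2 of Theorem 4. A strong converse that treats these members as noise might avoid the loss.

3. For fixed $w$ and $\tau$, Theorem 9 does not determine how fast $C_{L-1}(w,\tau)$ approaches its limit as $L\to\infty$. Random coding gives a gap of $O(1/L)$. Is this order optimal?
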